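\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{Uniqueness of the dually flat structure\\
of positive Markov chains\\ in dimension greater than four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Fisher metric on the manifold of positive Markov chains
of a fixed order $r\ge1$ over a finite alphabet admits only one dually flat
structure, even locally, provided that the dimension exceeds four. This
leaves out only the binary chains of orders one and two. The same
uniqueness holds for the chains supported on almost every large directed
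graph. On these manifolds the Fisher information by itself determines the
exponential families and the divergence rate. For positive chains over
three or more letters, we deduce that every local isometry is a
permutation of the letters, possibly combined with time reversal.
\end{abstract}

\section{Introduction}

An exponential family of probability distributions
\[
\log p_\theta(x)=C(x)+\sum_{i=1}^d\theta^iF_i(x)-\psi(\theta)
\]
has the Fisher information matrix $\partial_i\partial_j\psi$. Nagaoka
\cite{Nag} showed that this remains true for families of Markov kernels
written as
\begin{equation}\label{eq:exp}
\log w_\theta(y|x)=C(x,y)+\sum_{i=1}^d\theta^iF_i(x,y)
+K_\theta(y)-K_\theta(x)-\psi(\theta),
\end{equation}
and that all the kernels on a strongly connected graph make up one such
family. In both settings the Fisher metric is the Hessian of a function in
two coordinate systems, the natural parameter and the expectation
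parameter. These define a dually flat structure, from which the divergence
and its Pythagorean theorem follow \cite{AN}.

We ask whether any other coordinate system has this property. For
probability distributions there are many, because their Fisher metric is
that of a round sphere. The usual structure has to be selected by a further
principle, such as Chentsov's invariance under Markov embeddings \cite{Che}.
Our purpose is to show that Markov chains, apart from the smallest cases,
need no such principle.

Let $\cW_r$ be the manifold of positive Markov chains of order $r\ge1$ over
$N$ letters. Assume that $N\ge3$, or that $N=2$ and $r\ge3$; equivalently,
$\dim\cW_r>4$. On every connected open subset of $\cW_r$, however small, we
prove the following.
\begin{itemize}
\item Two torsion-free connections that are dual for the Fisher metric have
equal curvature only if they are the $\pm\alpha$-connections for a constant
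$\alpha$. They are flat only if they are the e- and m-connections
(Corollary~\ref{cor:main}).
\item A Bregman divergence, taken in any coordinate system, that induces the
Fisher metric is the divergence rate, up to the order of its arguments
(Theorem~\ref{thm:div}).
\item If $N\ge3$, every isometry onto an open subset of $\cW_r$ is a
permutation of the letters, possibly combined with time reversal
(Corollary~\ref{cor:iso}).
\end{itemize}
The first two statements also hold for the kernels on almost every large
directed graph (Theorem~\ref{thm:random}). Hence, on these manifolds, any
notion of natural parameter in which the Fisher information is a Hessian
must reproduce the parameter of (\ref{eq:exp}) or its dual, up to an affine
change.

Hayashi and Watanabe \cite{HW} developed the geometry of (\ref{eq:exp}) and
applied it to estimation. Wolfer and Watanabe studied time reversal
\cite{WW1} and introduced Markov embeddings of kernels, which preserve the
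metric and both connections \cite{WW2}. On the geometric side, Amari and
Armstrong \cite{AA} used the curvature identity (\ref{eq:gauss}) below to
obstruct the existence of a dually flat structure for a given metric. We use
it to obtain uniqueness. Equality of the two curvatures is the conjugate
symmetry of Lauritzen \cite{Lau}. Furuhata, Inoguchi and Kobayashi
\cite{FIK} characterized the $\alpha$-connections of the normal family by
this property together with invariance under a transitive group. No
invariance is assumed here. Our description of isometries is in the spirit
of Royden's theorem for Teichm\"uller space \cite{Roy}.

The proof reduces uniqueness to a system of linear equations at a single
kernel. We choose this kernel near a deterministic cycle through all the
states, where the system turns into a problem about points in the plane
joined by lines of prescribed slopes. The binary chains of order two are
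not settled by this method.

\section{Definitions and an example}

Let $(\cX,\cE)$, with $\cE\subset\cX^2$, be a finite strongly connected
directed graph. We write $\cW=\cW(\cX,\cE)$ for the manifold of Markov
kernels whose support is $\cE$. For $w\in\cW$, let $p_x$ be the stationary
probability of the state $x$, and let $p_e=p_x\,w(y|x)$ be that of the edge
$e=(x,y)$.

We use the following facts from \cite{Nag} (see also \cite{HW}). The
manifold $\cW$ has the form (\ref{eq:exp}), with $d=|\cE|-|\cX|$ and with
$\theta$ ranging over $\bR^d$. The function $\psi$ is the logarithm of a
simple Perron--Frobenius eigenvalue, and so is real analytic on $\bR^d$. The
map $w\mapsto(p_e)$ identifies $\cW$ with the convex set of positive
distributions on $\cE$ whose two marginals agree. The flat connections for
which $\theta$ and $(p_e)$ are affine are the \emph{e-connection} and the
\emph{m-connection}. They are dual for the Fisher metric
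\begin{equation}\label{eq:g}
g=\sum_{(x,y)\in\cE}p_{(x,y)}\,\bigl(d\log w(y|x)\bigr)^2
=\sum_{e\in\cE}\frac{(dp_e)^2}{p_e}-\sum_{x\in\cX}\frac{(dp_x)^2}{p_x}.
\end{equation}
This metric is the Hessian of $\psi$ in $\theta$, and the Hessian of
\[
\varphi=\sum_{e\in\cE}p_e\log p_e-\sum_{x\in\cX}p_x\log p_x
\]
in m-affine coordinates. The Bregman divergence of $\varphi$ is the
divergence rate
\[
D(w\,|\,w')=\sum_{(x,y)\in\cE}p_{(x,y)}\log\frac{w(y|x)}{w'(y|x)},
\]
and that of $\psi$ is $D(w'\,|\,w)$.

Given an alphabet $\cA$ of $N\ge2$ letters, the de Bruijn graph of order
$r\ge1$ has the vertex set $\cA^r$, with an edge from $x$ to $y$ when the
last $r-1$ letters of $x$ are the first $r-1$ letters of $y$. Its kernels
form the manifold $\cW_r=\cW_r(\cA)$ of positive chains of order $r$, whose
dimension is $N^r(N-1)$.

All connections and functions below are $C^\infty$. By a \emph{dual pair} we
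mean two torsion-free connections $\nabla,\nabla^*$ such that
\[
X\,g(Y,Z)=g(\nabla_XY,Z)+g(Y,\nabla^*_XZ).
\]
A \emph{cubic form} is a totally symmetric $3$-tensor $S$. It gives
self-adjoint operators $S_u$ through $g(S_uv,z)=S(u,v,z)$. If $\nabla^0$ is
the Levi-Civita connection, the dual pairs are exactly the pairs
$\nabla^0\pm S$ with $S$ a field of cubic forms \cite{AN,Lau}. Their
curvatures are
\begin{equation}\label{eq:curv}
R^0(u,v)\pm(d^0S)(u,v)+[S_u,S_v],
\end{equation}
where $R^0$ is the curvature of $\nabla^0$ and
$(d^0S)(u,v)=(\nabla^0_uS)_v-(\nabla^0_vS)_u$. Thus the two curvatures are
equal if and only if $d^0S=0$.

Let $T$ be the cubic form with components
$\partial_i\partial_j\partial_k\varphi$ in m-affine coordinates. The
\emph{$\alpha$-connection} is $\nabla^{(\alpha)}=\nabla^0+\frac\alpha2T$.
The values $\alpha=1$ and $\alpha=-1$ give the e- and m-connections. Since
both are flat, (\ref{eq:curv}) yields
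\begin{equation}\label{eq:gauss}
d^0T=0,\qquad R^0=-\tfrac14\,\Omega,\qquad
\text{where }\ \Omega(u,v)=[T_u,T_v].
\end{equation}
The curvature of $\nabla^{(\alpha)}$ is therefore $(1-\alpha^2)R^0$.

\begin{example}\label{ex:small}
The map $p\mapsto2\sqrt p$ is an isometry from the manifold $\cP$ of
positive distributions on $\cA$ onto part of a sphere. Let $O$ rotate two of
the coordinates through a small angle. On a relatively compact open set,
$p\mapsto((O\sqrt p)_a^2)_{a\in\cA}$ is an isometry into $\cP$, so it pulls
the e- and m-connections back to a flat dual pair. Different small angles
give different pairs. Uniqueness thus fails in order zero for every
alphabet.

On a surface, the real part $S$ of any local holomorphic cubic differential
satisfies $d^0S=0$. The two-dimensional manifold $\cW_1(\{0,1\})$ therefore
carries, locally, an infinite-dimensional space of dual pairs with equal
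curvatures.
\end{example}

\section{A linear equation for cubic forms}

The operator $d^0$ is the exterior covariant derivative, applied to $S$ as
a $1$-form with values in endomorphisms. Its square is the action of $R^0$.
By (\ref{eq:gauss}), every solution of $d^0S=0$ therefore satisfies
\begin{equation}\label{eq:lin}
[S_u,\Omega(v,z)]+[S_v,\Omega(z,u)]+[S_z,\Omega(u,v)]=0
\end{equation}
for all tangent vectors $u,v,z$. No derivative of $S$ occurs in this
equation. Let $\cS_w$ be the linear space of cubic forms at $w$ that satisfy
it. This space contains $T$. We call the graph $(\cX,\cE)$ \emph{rigid} if
$d\ge2$ and $\dim\cS_w\le1$ for at least one $w\in\cW$.

\begin{theorem}\label{thm:unique}
Let $(\cX,\cE)$ be rigid, and let $(\nabla,\nabla^*)$ be a dual pair on a
connected open set $U\subset\cW$. The two connections have equal curvature
if and only if $\nabla=\nabla^{(\alpha)}$ for a constant $\alpha$. The
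connection $\nabla$ is flat if and only if it is the e-connection or the
m-connection.
\end{theorem}

\begin{proof}
The ``if'' parts follow from (\ref{eq:curv}) and (\ref{eq:gauss}).

In m-affine coordinates the coefficients of (\ref{eq:lin}) are rational
functions. Its rank is thus maximal on a dense open set $\cW^\circ$, and
there $\dim\cS_w\le1$. On $\cW^\circ$ we have $\Omega\ne0$, since otherwise
$\cS_w$ would contain every cubic form. Hence $T\ne0$ and $\cS_w=\bR T$ on
$\cW^\circ$.

Suppose that $\nabla=\nabla^0+S$ with $d^0S=0$. On $U\cap\cW^\circ$ we can
write $S=fT$ with $f$ smooth, and $d^0T=0$ gives $df(u)\,T_v=df(v)\,T_u$. At
a point where $df\ne0$, all the operators $T_u$ would be multiples of one
operator and $\Omega$ would vanish. So $f$ is locally constant on
$U\cap\cW^\circ$.

Now take any point of $U$. As $T$ is analytic and not identically zero, some
partial derivative $\partial^\beta T_{ijk}$ is nonzero at that point. The
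quotient $\partial^\beta S_{ijk}/\partial^\beta T_{ijk}$ extends $f$
smoothly to a neighbourhood. By density these extensions agree and satisfy
$df=0$ and $S=fT$. Thus $f$ is a constant $\alpha/2$ on $U$.

Finally, the dual of a flat connection is flat. If $\nabla$ is flat, it
follows that $\nabla=\nabla^{(\alpha)}$ and $(1-\alpha^2)R^0=0$, whence
$\alpha=\pm1$.
\end{proof}

On $\cP$ the $\alpha$-connections have constant curvature, which underlies
the modified Pythagorean theorem for $\alpha$-divergences \cite{Kur}. A
rigid graph admits no such structure other than the flat one.

\begin{corollary}
If $(\cX,\cE)$ is rigid, no member of a dual pair on an open subset of $\cW$
has curvature $R(u,v)z=c\,\{g(v,z)u-g(u,z)v\}$ with a constant $c\ne0$.
\end{corollary}

\begin{proof}
Such an $R(u,v)$ is skew-adjoint, so it is also the curvature of the dual
connection. By Theorem~\ref{thm:unique}, $\Omega$ is then a multiple of $R$.
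For $\Omega$ of this form the terms of (\ref{eq:lin}) cancel for every cubic
form, because $S_uv=S_vu$. This is impossible on $\cW^\circ$.
\end{proof}

We shall need (\ref{eq:lin}) in coordinates. With
$\Omega_{ijkl}=g(\Omega(\partial_i,\partial_j)\partial_k,\partial_l)$ we have
\begin{equation}\label{eq:omega}
\Omega_{ijkl}=\sum_{a,b}g^{ab}\,(T_{ila}T_{jkb}-T_{ika}T_{jlb}).
\end{equation}
Since $\Omega(u,v)$ is skew-adjoint, (\ref{eq:lin}) reads $B(S)=0$, where
\begin{equation}\label{eq:B}
B(S)_{ijk;ll'}=\sum_{\mathrm{cyc}}\sum_{a,b}g^{ab}\,
(S_{il'a}\,\Omega_{jklb}+S_{ila}\,\Omega_{jkl'b}).
\end{equation}
The first sum runs over the cyclic permutations of $i,j,k$. The expression
is alternating in these three indices, so we always take them distinct.
Multiplying $g$, $T$ or $\Omega$ by a nonzero number does not change the
kernel of $B$.

\section{Fisher information near a cycle}

Assume that $n=|\cX|\ge3$ and that the graph has a directed cycle $H$
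passing once through every vertex. The $d$ edges outside $H$ are called
\emph{chords}. The \emph{arc} of a chord $i=(x,y)$ is the directed path
$I_i$ in $H$ from $y$ to $x$, regarded as a set of vertices and edges. The
arc of a loop is a single vertex. A chord is determined by its arc, and we
use the same index for both.

The \emph{length} $m_i$ is the number of vertices of $I_i$ divided by $n$, so
that $0<m_i<1$. Let $\chi_{ij}\in\{0,1,2\}$ and $\chi_{ijk}$ be the numbers
of connected components of $I_i\cap I_j$ and of $I_i\cap I_j\cap I_k$. A
number of the form $m_i-\chi_{ik}$ is nonzero, and it determines both $m_i$
and $\chi_{ik}$.

The chord probabilities $p_i$ are m-affine coordinates. Indeed $(p_e)$ is a
multiple of the unit flow around $H$ plus, for each $i$, a flow $p_i$ around
the cycle formed by $i$ and $I_i$. As the total mass is one, each vertex or
edge $z$ of $H$ has
\[
p_z=\frac1n+\sum_ip_i\,\bigl(1_{I_i}(z)-m_i\bigr).
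\]
Thus $\varphi=\sum_ip_i\log p_i+\varphi_H$, where
$\varphi_H=\sum_{z\in H}\pm\,p_z\log p_z$, with the sign $+$ for edges and
$-$ for vertices. The function $\varphi_H$ is analytic at the origin. The
sum of the signs is $0$ over $H$ and $-1$ over any path. Consequently the
second and third derivatives of $\varphi_H$ at the origin are
\begin{equation}\label{eq:c}
\begin{aligned}
c_{ij}&=n\,(m_i+m_j-\chi_{ij}),\\
c_{ijk}&=n^2\,(\chi_{ijk}-m_i\chi_{jk}-m_j\chi_{ik}-m_k\chi_{ij}
+m_im_j+m_im_k+m_jm_k).
\end{aligned}
\end{equation}

Our criterion for rigidity is stated in terms of the numbers $\chi_{ij}$.
Fix an arc $k$. The \emph{slope} of two distinct arcs $i,j$ other than $k$ is
\[
s_{ij}=\chi_{ik}+\chi_{jk}-\chi_{ij}.
\]
A \emph{drawing} assigns a point $(\mu_i,\nu_i)\in\bR^2$ to each arc $i\ne k$
so that
\[
\nu_i-\nu_j=s_{ij}\,(\mu_i-\mu_j)\qquad\text{for all distinct } i,j .
\]
Arcs are \emph{$k$-tied} if they receive the same point in every drawing.
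This is an equivalence relation. Since two lines of different slopes have
only one common point, it obeys two rules.
\begin{itemize}
\item[(T1)] If the pairs of slope $s$ form a connected graph on some set of
arcs, then two members of that set whose slope is not $s$ are $k$-tied.
\item[(T2)] If $i$ and $j$ are $k$-tied and $s_{il}\ne s_{jl}$, then $l$ is
$k$-tied to them.
\end{itemize}
We say that an arc \emph{separates} two vertices if it contains exactly one
of them.

\begin{theorem}\label{thm:crit}
A graph with a cycle $H$ as above is rigid if the following conditions hold.
\begin{itemize}
\item[\rm(A)] For every set $Y$ of two or more arcs of equal length, there is
an arc $j\notin Y$ such that $\chi_{ij}$ is not constant over $i\in Y$.
\item[\rm(B)] For every arc $k$, there are $k$-tied arcs $i,j$ with
$m_i-\chi_{ik}\ne m_j-\chi_{jk}$.
\item[\rm(C)] There are two loops $o,o'$, a set $Z$ of $o$-tied arcs and a
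set $Z'$ of $o'$-tied arcs, such that $Z\cup Z'$ contains every arc.
Moreover, $Z\cap Z'$ contains an arc that separates $o$ and $o'$, and two
arcs $i,j$ that do not separate them and satisfy
$m_i-\chi_{io}\ne m_j-\chi_{jo}$.
\end{itemize}
\end{theorem}

\begin{proof}
The conditions imply $d\ge3$. We show that $\dim\cS_w\le1$ at the kernel
with $p_i=\varepsilon$ for all $i$, when $\varepsilon>0$ is small.

\emph{Step 1: the limiting system.}
Multiply $g$ by $\varepsilon$ and $T$ by $-\varepsilon^2$, keeping the same
names. The components are then analytic at $\varepsilon=0$, and
\[
g^{ij}=\delta_{ij}-\varepsilon\hat c_{ij},\qquad
\hat c_{ij}=c_{ij}+O(\varepsilon),\qquad
T_{ijk}=\delta_{ij}\delta_{jk}-\varepsilon^2c_{ijk}+O(\varepsilon^3).
\]
Insert these in (\ref{eq:omega}) and divide by $\varepsilon$. For $i\ne j$
the result is
\begin{equation}\label{eq:expand}
\Omega_{ijkl}=(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})\,\hat c_{ij}
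+\varepsilon\bigl\{(\delta_{jl}-\delta_{il})\,c_{ijk}
+(\delta_{ik}-\delta_{jk})\,c_{ijl}\bigr\}+O(\varepsilon^2).
\end{equation}
Let $B_\varepsilon$ be the operator (\ref{eq:B}) formed from these rescaled
tensors.

For $t\in\bR^d$, let $\Delta_t$ be the cubic form whose only nonzero
components are $(\Delta_t)_{iii}=t_i$. At $\varepsilon=0$ the component
$\Omega_{jklb}$ vanishes unless $b\in\{j,k\}$, so $B_0(\Delta_t)=0$. From now
on $S$ ranges over the cubic forms with $S_{iii}=0$ for all $i$. The linear
map
\[
L_\varepsilon(t,S)=\varepsilon^{-1}B_\varepsilon(\Delta_t+\varepsilon S)
\]
extends analytically to $\varepsilon=0$. For $\varepsilon>0$ its kernel is
isomorphic to $\cS_w$. Rank is lower semicontinuous, so it suffices to prove
$\dim\ker L_0\le1$. Accordingly, suppose that $L_0(t,S)=0$ and that one
prescribed coordinate of $t$ vanishes. We shall show that $t=0$ and $S=0$.

\emph{Step 2: the component $(ijk;ij)$.}
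By (\ref{eq:B}) and (\ref{eq:expand}),
\[
B_0(S)_{ijk;ij}=(c_{jk}-c_{ij})S_{iik}-(c_{ik}-c_{ij})S_{jjk},
\]
and
\begin{align*}
B_\varepsilon(\Delta_t)_{ijk;ij}
&=t_i\sum_bg^{ib}\,\Omega_{jkjb}+t_j\sum_bg^{jb}\,\Omega_{kiib}\\
&=\varepsilon\,(t_i-t_j)(c_{ijk}-c_{ik}c_{jk})+O(\varepsilon^2).
\end{align*}
Here only $b=i,k$ contribute to the first sum at order $\varepsilon$, and
only $b=j,k$ to the second. Hence, for distinct $i,j,k$,
\begin{equation}\label{eq:key}
(c_{ij}-c_{jk})S_{iik}-(c_{ij}-c_{ik})S_{jjk}
=(t_i-t_j)(c_{ijk}-c_{ik}c_{jk}).
\end{equation}
Fix $k$, and put $\lambda_i=S_{iik}/n$ and $y_i=m_i-\chi_{ik}$ for $i\ne k$.
By (\ref{eq:c}), this equation becomes
\begin{multline*}
(y_i+s_{ij}-m_k)\lambda_i-(y_j+s_{ij}-m_k)\lambda_j\\
=(t_i-t_j)\bigl\{\chi_{ijk}-\chi_{ik}\chi_{jk}+m_k(s_{ij}-m_k)\bigr\}.
\end{multline*}
If $k$ is a loop, then $\chi_{ijk}=\chi_{ik}\chi_{jk}$. So if $k$ is a loop,
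or if $t=0$, the equation says that
\begin{equation}\label{eq:draw}
\mu_i=\lambda_i-m_kt_i,\qquad \nu_i=m_k\mu_i-y_i\lambda_i
\end{equation}
is a drawing. In these cases $\mu_i$ and $y_i\lambda_i$ are constant on every
set of $k$-tied arcs.

\emph{Step 3: $t=0$.}
Apply (\ref{eq:draw}) with $k=o$ and with $k=o'$. There are constants
$\kappa,\beta,\kappa',\beta'$ such that
\[
t_i=\kappa+\frac{\beta}{m_i-\chi_{io}}\quad(i\in Z),\qquad
t_i=\kappa'+\frac{\beta'}{m_i-\chi_{io'}}\quad(i\in Z').
\]
The two non-separating arcs in (C) give $\kappa=\kappa'$ and $\beta=\beta'$.
The separating arc then gives $\beta=0$. Thus $t$ is constant, and therefore
zero.

\emph{Step 4: $S=0$.}
By (\ref{eq:c}), an equality $c_{ij}=c_{kj}$ forces $m_i=m_k$ and
$\chi_{ij}=\chi_{kj}$.

Fix any arc $k$. For the two arcs in (B), (\ref{eq:draw}) gives
$\lambda_i=\lambda_j$ and $y_i\lambda_i=y_j\lambda_j$, so
$\lambda_i=\lambda_j=0$. Hence the set
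$Y=\{k\}\cup\{i\ne k:\lambda_i\ne0\}$ omits some arc. For
$i\in Y\setminus\{k\}$ and $j\notin Y$, (\ref{eq:key}) gives $c_{ij}=c_{kj}$.
Condition (A) now forces $Y=\{k\}$. So $S_{iik}=0$ for all $i$ and $k$.

Finally, let $i,k,l$ be distinct. By (A) there is $j\notin\{i,k\}$ with
$c_{ij}\ne c_{kj}$; if $m_i\ne m_k$, any such $j$ will do. From
(\ref{eq:B}) and (\ref{eq:expand}),
\[
B_0(S)_{ijk;jl}=(1+\delta_{jl})\,(c_{jk}-c_{ij})\,S_{ikl}.
\]
Since $t=0$, we have $B_0(S)=L_0(0,S)=0$. Therefore $S_{ikl}=0$.
\end{proof}

\section{Positive chains of arbitrary order}

The de Bruijn graph of order $r$ has a cycle $H$ passing once through every
vertex \cite{dB}. Fix any such cycle. We \emph{label} each edge $(x,y)$ of
$H$ by the word of $r-1$ letters in which $x$ and $y$ overlap; this word is
empty when $r=1$. Each label occurs exactly $N$ times.

A path in $H$ that omits at least one vertex has two \emph{bounding edges},
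the edges of $H$ that enter and leave it. The path is an arc precisely when
these two edges have the same label, which we call the label of the arc. It
follows that the vertices outside an arc $i$ form another arc $\bar i$, with
$m_{\bar i}=1-m_i$ and $\chi_{i\bar i}=0$. There is a loop at each of the $N$
constant words.

\begin{theorem}\label{thm:debruijn}
The de Bruijn graph of order $r$ over $N$ letters is rigid if $N\ge3$ and
$r\ge1$, or if $N=2$ and $r\ge3$.
\end{theorem}

\begin{proof}
We verify the conditions of Theorem~\ref{thm:crit}.

Suppose that a set $Y$ violates (A), and let $i\ne k$ belong to it. As $i$
and $k$ have equal length, $\bar k$ meets $i$, while it does not meet $k$. So
$\bar k\in Y$, and the common length is $1/2$. A loop has length $1/n<1/2$,
so it is not in $Y$. But it meets exactly one of $k$ and $\bar k$, a
contradiction. This proves (A).

\emph{The case $N\ge3$.}
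Given an arc $k$, remove from $H$ its two bounding edges and a third edge
with the same label. Three arcs $a_1,a_2,a_3$ remain, and we number them so
that $k=a_1$ or $k=\bar a_1$. For distinct $u,v\in\{1,2,3\}$,
\[
\chi_{a_ua_v}=\chi_{a_u\bar a_u}=0,\qquad
\chi_{a_u\bar a_v}=\chi_{\bar a_u\bar a_v}=1.
\]
Consider the five arcs among the $a_u$ and $\bar a_u$ that differ from $k$.
If $k=a_1$, the pairs of slope $0$ are exactly the sides of the pentagon
$(a_2,a_3,\bar a_2,\bar a_1,\bar a_3)$. If $k=\bar a_1$, the pairs of slope
$1$ are exactly the sides of the pentagon $(a_1,a_2,\bar a_3,\bar a_2,a_3)$.
In either case (T1) ties the two ends of each diagonal, so all five arcs are
$k$-tied. Both $\chi_{ik}=0$ and $\chi_{ik}=1$ occur among them, which proves
(B).

Next let $k=o$ be a loop, so that $o=a_1$. We claim that all arcs other than
$o$ are $o$-tied. Suppose that $l\ne o$ is not tied to the five arcs above.
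By (T2), $\chi_{jo}-\chi_{jl}$ takes the same value for all five arcs $j$,
whence
\[
\chi_{l\bar a_2}=\chi_{l\bar a_3}=\chi_{l\bar a_1}+1.
\]
Since $l\ne o$ we have $\chi_{l\bar a_1}\ge1$. Hence $\chi_{l\bar a_1}=1$ and
$\chi_{l\bar a_2}=\chi_{l\bar a_3}=2$. An arc that meets another in two
components contains both bounding edges of the other. So $l$ contains all
three removed edges, and $o$ is an interior vertex of $l$. This gives
$\chi_{l\bar a_1}=2$, a contradiction.

Now take three loops $o,o',o''$. Let $Z$ consist of all arcs except $o$, and
$Z'$ of all arcs except $o'$. The arc $\bar o$ separates $o$ and $o'$. The
arc $o''$ and its complement do not, and their values of $m_i-\chi_{io}$ are
$1/n$ and $-1/n$. This proves (C).

\emph{The case $N=2$, $r\ge3$.}
Each label now belongs to exactly two arcs, which are complementary. For arcs
$i,j$ with different labels, let $e_i(j)$ be the number of bounding edges of
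$j$ that lie in $I_i$. Counting the ends of the components of $I_i\cap I_j$
gives the first of the identities
\begin{equation}\label{eq:ends}
2\chi_{ij}=e_i(j)+e_j(i),\qquad e_{\bar i}(j)=2-e_i(j),\qquad
e_i(\bar j)=e_i(j),
\end{equation}
and the other two are clear. Fix $k$, and let $j$ have a different label.
Then (\ref{eq:ends}) yields
\[
s_{\bar kj}=s_{\bar k\bar j}=e_k(j)-1,\qquad s_{j\bar j}=e_k(j)+1.
\]
By (T1), $j$ and $\bar j$ are $k$-tied. The loops $o=0^r$ and $o'=1^r$ have
different labels, so we may take one of them as $j$. This proves (B).

We next show that the set $Z$ of arcs whose label is not $0^{r-1}$ is
$o$-tied. By the preceding paragraph we may speak of labels being $o$-tied.
Delete $o$ and its two edges from $H$. In the remaining path $P$, each label
other than $0^{r-1}$ occurs twice. Let $i$ be the arc of $P$ between the two
occurrences of a label, and let $j\in Z$ have another label. For $k=o$,
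(\ref{eq:ends}) gives
\[
s_{ij}-s_{\bar ij}=e_i(o)-e_i(j)=-e_i(j).
\]
By (T2), a label is therefore tied to every label that appears between its
two occurrences in $P$.

Suppose that two consecutive edges of $P$, meeting at a vertex $x$, have
labels that are not tied. Then no label occurs both before and after $x$, so
the labels split into early and late ones. The de Bruijn graph of order
$r-1$ stays strongly connected when $0^{r-1}$ is deleted: each remaining word
reaches $1^{r-1}$ through words ending in $1$, and is reached from $1^{r-1}$
through words beginning with $1$. So it has an edge from a late label to an
early label. This edge is a word of $r$ letters, that is, a vertex of $H$.
The path $P$ enters that vertex by a late edge and leaves it by an early
edge, which is absurd. Hence $Z$ is $o$-tied. In the same way, the set $Z'$
of arcs whose label is not $1^{r-1}$ is $o'$-tied. Clearly $Z\cup Z'$
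contains every arc.

Since $r\ge3$, the arcs with labels $u=0^{r-2}1$ and $v=10^{r-2}$ belong to
$Z\cap Z'$. The cycle $H$ must visit $10^{r-1}$, $0^r$, $0^{r-1}1$ in
succession. Thus one edge labelled $u$ lies on the part of $H$ from $o$ to
$o'$, and one edge labelled $v$ lies on the part from $o'$ to $o$. The other
two edges with these labels meet at the vertex $10^{r-2}1$, so they lie on
the same part. Consequently the arcs of exactly one of the labels $u,v$
separate $o$ and $o'$. The two arcs of the other label have opposite nonzero
values of $m_i-\chi_{io}$. This proves (C).
\end{proof}

Combining Theorems~\ref{thm:unique} and~\ref{thm:debruijn}, we arrive at our
main result.

\begin{corollary}\label{cor:main}
Let $r\ge1$ and $\dim\cW_r>4$. On any connected open subset of $\cW_r$, the
only dual pairs with equal curvatures are the pairs
$(\nabla^{(\alpha)},\nabla^{(-\alpha)})$ with $\alpha\in\bR$, and the only
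flat dual pair consists of the e- and m-connections.
\end{corollary}

\section{Almost all graphs}

Rigidity does not depend on the symmetry of the de Bruijn graphs.

\begin{theorem}\label{thm:random}
As $n=|\cX|\to\infty$, the proportion of subsets $\cE\subset\cX^2$ for which
$(\cX,\cE)$ is strongly connected and rigid tends to one.
\end{theorem}

\begin{proof}
We expose the edges in two rounds, as is customary for random graphs. A
uniformly chosen $\cE$ is the union of independent random sets $\cE_1$ and
$\cE_2$, which contain each pair independently with probabilities $1/4$ and
$1/3$ respectively. With probability tending to one, $\cE_1$ contains a
directed cycle $H$ passing once through every vertex \cite{AV}. Fix $\cE_1$
and $H$. Each path in $H$ with fewer than $n$ vertices is then made an arc by
$\cE_2$ with probability $1/3$, independently of the others. Call an arc
\emph{medium} if its length lies in $[1/3,2/3]$. The following two properties
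hold with probability tending to one.

(i) For any two distinct paths $I,I'$ with fewer than $n$ vertices, there are
two medium arcs, whose lengths differ from those of $I$ and $I'$, at which
the function
\[
J\longmapsto\chi(I\cap J)-\chi(I'\cap J)
\]
takes different values. Here $\chi$ counts components.

To see this, assume that $I$ and $I'$ have different first vertices; the case
of different last vertices is symmetric. Extending $J$ forward by one vertex
raises $\chi(I\cap J)$ by one if the new vertex is the first vertex of $I$,
and leaves it unchanged otherwise. So any path ending just before the first
vertex of $I$, together with its extension, gives two different values. There
are $n/3-O(1)$ such pairs with admissible lengths, and no path belongs to two
of them. Hence (i) fails with probability at most $n^4(8/9)^{n/3-O(1)}$.

(ii) Divide $H$ into $40$ consecutive zones of $n/40+O(1)$ vertices, numbered
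modulo $40$. There are loops $o$ and $o'$ in zones $0$ and $20$. There are
also arcs $h_1,\dots,h_{20}$ of distinct lengths, where $h_a$ starts in zone
$2a$ and ends in zone $2a+3$.

Indeed, prescribe twenty distinct lengths equal to $3/40+O(1/n)$. Each of the
twenty-two required arcs then has $n/40-O(1)$ candidates.

Assume (i) and (ii), with $n$ large. Condition (A) follows by applying (i) to
two members of $Y$.

Two of the arcs $h_a$ meet exactly when they are cyclically consecutive. The
complement of a path graph on four or more vertices is connected. Hence, by
(T1), a run of at least $4$ and at most $19$ consecutive arcs $h_a\ne k$ is
$k$-tied whenever $\chi_{h_ak}$ is constant along it. For any arc $k$, either
$I_k$ or the complementary path has at least $n/2$ vertices, and so contains
four consecutive arcs $h_a$. Their lengths differ, which proves (B).

The arcs $h_a$ that avoid $o$ form a run of $18$ or $19$, so they are
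$o$-tied. Every medium arc contains one of them and is disjoint from another,
so by (T2) it is tied to them. For any remaining arc $l\ne o$, apply (i) to
$I_l$ and $I_o$. This gives medium arcs $j,j'$ with $s_{jl}\ne s_{j'l}$, and
(T2) ties $l$ as well. Thus all arcs except $o$ are $o$-tied, and likewise
for $o'$. Some $h_a$ separates $o$ and $o'$, and two others avoid both. This
proves (C).
\end{proof}

\section{Canonical divergence and isometries}

Let $\xi=(\xi^i)$ be an arbitrary coordinate system on a connected open set
$U\subset\cW$, and let $f$ be a function on $U$. Their Bregman divergence is
\[
D_{\xi,f}(w\,|\,w')=f(w)-f(w')-\sum_i\frac{\partial f}{\partial\xi^i}(w')\,
\bigl(\xi^i(w)-\xi^i(w')\bigr).
\]
It \emph{induces the Fisher metric} if the Hessian of $f$ in the coordinates
$\xi$ is $g$.

\begin{theorem}\label{thm:div}
Let $(\cX,\cE)$ be rigid. If $D_{\xi,f}$ induces the Fisher metric, then
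$D_{\xi,f}(w\,|\,w')$ equals either $D(w\,|\,w')$ throughout $U\times U$, or
$D(w'\,|\,w)$ throughout $U\times U$.
\end{theorem}

\begin{proof}
Let $\nabla$ be the flat connection for which $\xi$ is affine. The tensor
$\nabla g$ consists of the third derivatives of $f$ and is totally symmetric,
so $\nabla$ belongs to a dual pair. By Theorem~\ref{thm:unique}, $\xi$ is
m-affine or e-affine. Then $f$ differs from $\varphi$ or from $\psi$,
respectively, by an affine function of $\xi$, which does not change the
Bregman divergence.
\end{proof}

Of the two flat connections on $\cW$, only the e-connection is geodesically
complete, and the exponential families are its affine subspaces \cite{Nag}.
For a rigid graph they can thus be defined from the Riemannian manifold
$(\cW,g)$ alone. The next theorem shows that a small piece of this manifold
already suffices. We call a graph \emph{strongly $2$-connected} if it has at
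least three vertices and remains strongly connected after the deletion of any
one vertex.

\begin{theorem}\label{thm:iso}
Let $(\cX,\cE)$ be rigid and let $(\cX',\cE')$ be any strongly connected
graph. Let $\Phi$ be an isometry from a connected open subset of $\cW$ onto
an open subset of $\cW'=\cW(\cX',\cE')$. Then $\Phi$ extends to an isometry
of $\cW$ onto $\cW'$ that preserves the e-connection, the m-connection and
the divergence rate.

If both graphs are strongly $2$-connected, then $\Phi$ acts on the edge
probabilities $(p_e)$ by an isomorphism from $(\cX,\cE)$ onto $(\cX',\cE')$,
or onto $(\cX',\cE')$ with all its edges reversed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:unique}, $\Phi$ either preserves the two flat connections
or exchanges them. Suppose that it exchanges them. Then the vertex and edge
probabilities of $\Phi(w_\theta)$ are affine functions $\ell_z(\theta)$, and
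by (\ref{eq:g}) the Hessian of $\psi$ equals $\sum_z\pm(d\ell_z)^2/\ell_z$ on
an open set. By analyticity this identity holds on all of $\bR^d$ away from
the zeros of the $\ell_z$. Discard the constant $\ell_z$ and combine the
proportional ones. Some term survives because $g\ne0$, and the sum is
unbounded near a generic point of its zero hyperplane. This contradicts the
smoothness of $\psi$ on $\bR^d$.

So $\Phi$ is affine in the natural parameters, and extends to an affine
bijection of $\bR^d$. The analytic function $\psi-\psi'\circ\Phi$ has zero
Hessian on an open set, so it is affine. Hence the extension preserves $g$,
both connections and $D$.

Now let both graphs be strongly $2$-connected. The uniform distribution on
the edges of a simple cycle is a limit of points $(p_e)$ of $\cW$, and there
$p_z\ne0$ exactly when the vertex or edge $z$ lies on the cycle. Every vertex
has at least two incoming and two outgoing edges other than loops. We record
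two more consequences of the connectivity.
\begin{itemize}
\item[(a)] If $z$ is a vertex other than $x$, or an edge not incident with
$x$, then some simple cycle contains $z$ and avoids $x$.
\item[(b)] A non-loop edge entering $x$ and a non-loop edge leaving $x$ lie
on a common simple cycle.
\end{itemize}
It follows that any two distinct elements of $\cX\sqcup\cE$ are told apart by
a simple cycle. By (a), it is enough to consider a vertex with an incident
edge, and two opposite edges $(x,y)$ and $(y,x)$. In the first case we pass
through the vertex by other edges. In the second we use (b) to continue
$(x,y)$ by an edge other than $(y,x)$. Also, each element lies on some simple
cycle and is avoided by another. Hence the $p_z$ are nonconstant m-affine
functions with distinct zero hyperplanes. The same holds for the functions
$p'_{z'}$ on $\cW'$.

The map $\Phi$ is m-affine, so we can compare the poles in the two
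expressions (\ref{eq:g}). We obtain a bijection $\sigma$ of $\cX\sqcup\cE$
onto $\cX'\sqcup\cE'$ and constants $\gamma_z$ with
$p'_{\sigma z}\circ\Phi=\gamma_zp_z$. Comparing residues shows that
$\gamma_z=1$ if $z$ and $\sigma z$ are both edges or both vertices, and
$\gamma_z=-1$ otherwise. Probabilities are positive, so $\gamma_z=1$ for all
$z$.

By (a), a vertex $x$ is an end of an edge $e$ if and only if $p_e\le p_x$
throughout $\cW$. Thus $\sigma$ preserves incidence. By (b), two distinct
non-loop edges $e,e'$ at $x$ are both incoming or both outgoing if and only
if $p_e+p_{e'}\le p_x$ throughout $\cW$. So at each vertex $\sigma$ either
keeps the direction of all non-loop edges or reverses all of them. Since the
graph is connected, the choice is the same at every vertex.
\end{proof}

\begin{corollary}\label{cor:iso}
Let $|\cA|,|\cA'|\ge3$ and $r,r'\ge1$. If a connected open subset of
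$\cW_r(\cA)$ is isometric to an open subset of $\cW_{r'}(\cA')$, then $r=r'$,
and the isometry is induced by a bijection $\cA\to\cA'$, possibly combined
with time reversal. In particular, for $N=|\cA|\ge3$ the isometry group of
$\cW_r(\cA)$ is $\mathfrak S_N\times\mathbb Z/2\mathbb Z$.
\end{corollary}

\begin{proof}
For $N\ge3$ the de Bruijn graph of order one is strongly $2$-connected. A
strongly $2$-connected graph remains strongly connected when an edge is
deleted, and the graph of order $r$ is the line graph of the graph of order
$r-1$. By induction all orders are strongly $2$-connected, so
Theorems~\ref{thm:debruijn} and~\ref{thm:iso} apply. Counting vertices and
edges gives $|\cA|=|\cA'|$ and $r=r'$.

Reversing words reverses all edges, and acts on $\cW_r$ as time reversal. It
remains to find the automorphisms of the graph. For $r=1$ they are the
permutations of the letters. For $r\ge2$, two vertices have the same
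successors exactly when their last $r-1$ letters agree. So an automorphism
$\sigma$ acts on these suffixes by a permutation $\tau$ of $\cA^{r-1}$. The
prefix of a vertex is the suffix of its predecessors, so $\sigma$ acts on
prefixes by the same $\tau$. Thus $\tau$ is an automorphism in order $r-1$,
and it determines $\sigma$. By induction $\sigma$ is a permutation of the
letters.

Conversely, (\ref{eq:g}) shows that permutations of the letters and time
reversal are isometries. They commute, and the $2\cdot N!$ resulting maps are
distinct because they permute the functions $p_e$ differently.
\end{proof}

\section{Remaining subjects}

We leave the following questions open.
\begin{itemize}
\item Uniqueness on the four-dimensional manifold $\cW_2(\{0,1\})$. This is
the only member of the hierarchy $\cP\subset\cW_1\subset\cW_2\subset\cdots$
treated neither in Corollary~\ref{cor:main} nor in Example~\ref{ex:small}.
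\item A description of all rigid graphs. Theorem~\ref{thm:crit} gives only a
sufficient condition, and it requires two loops and a cycle through every
vertex.
\item Uniqueness on proper exponential subfamilies, such as the reversible
kernels of \cite{WW1}, and on infinite state spaces.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AA}
S.~Amari and J.~Armstrong, ``Curvature of Hessian manifolds,''
\emph{Differential Geom.\ Appl.}, vol.~33, suppl., pp.~1--12, 2014.

\bibitem{AN}
S.~Amari and H.~Nagaoka, \emph{Methods of Information Geometry},
AMS and Oxford University Press, 2000.

\bibitem{AV}
D.~Angluin and L.~G.~Valiant, ``Fast probabilistic algorithms for Hamiltonian
circuits and matchings,'' \emph{J.\ Comput.\ System Sci.}, vol.~18,
pp.~155--193, 1979.

\bibitem{dB}
N.~G.~de~Bruijn, ``A combinatorial problem,''
\emph{Proc.\ Kon.\ Nederl.\ Akad.\ Wetensch.}, vol.~49, pp.~758--764, 1946.

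\bibitem{Che}
N.~N.~Chentsov, \emph{Statistical Decision Rules and Optimal Inference},
AMS, 1982.

\bibitem{FIK}
H.~Furuhata, J.~Inoguchi and S.~Kobayashi, ``A characterization of the
alpha-connections on the statistical manifold of normal distributions,''
\emph{Inf.\ Geom.}, vol.~4, pp.~177--188, 2021.

\bibitem{HW}
M.~Hayashi and S.~Watanabe, ``Information geometry approach to parameter
estimation in Markov chains,'' \emph{Ann.\ Statist.}, vol.~44,
pp.~1495--1535, 2016.

\bibitem{Kur}
T.~Kurose, ``On the divergences of 1-conformally flat statistical
manifolds,'' \emph{T\^ohoku Math.\ J.}, vol.~46, pp.~427--433, 1994.

\bibitem{Lau}
S.~L.~Lauritzen, ``Statistical manifolds,'' in \emph{Differential Geometry in
Statistical Inference}, IMS Lecture Notes Monogr.\ Ser., vol.~10,
pp.~163--216, 1987.

\bibitem{Nag}
H.~Nagaoka, ``The exponential family of Markov chains and its information
geometry,'' \emph{Proc.\ 28th Symposium on Information Theory and Its
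Applications}, 2005; arXiv:1701.06119.

\bibitem{Roy}
H.~L.~Royden, ``Automorphisms and isometries of Teichm\"uller space,'' in
\emph{Advances in the Theory of Riemann Surfaces}, Ann.\ of Math.\ Studies,
vol.~66, pp.~369--383, 1971.

\bibitem{WW1}
G.~Wolfer and S.~Watanabe, ``Information geometry of reversible Markov
chains,'' \emph{Inf.\ Geom.}, vol.~4, pp.~393--433, 2021.

\bibitem{WW2}
G.~Wolfer and S.~Watanabe, ``Geometric aspects of data-processing of Markov
chains,'' arXiv:2203.04575.

\end{thebibliography}

\end{document}
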